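# A Short Proof of the Possibilistic Representation of Ordinal Preferences on Acts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the representation theorem of Dubois, Fargier and Prade for ordinal decision under uncertainty. The state space is finite, and preference on acts is complete with a transitive strict part. The other assumptions are Savage's P3, three strictly ranked consequences, the lifting axiom and rational monotony. It is shown that acts are then compared by means of a necessity measure on events and a preorder on consequences. This preorder can be taken complete if at least two states are non-null, but not always otherwise. The necessity measure comes from one construction with three acts and one application of rational monotony. Neither system P nor any representation theorem for nonmonotonic inference is used. The unanimity axiom of the original statement turns out to be redundant.

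## 1 INTRODUCTION

A decision problem in the sense of Savage (1972) involves a set S of states, a set X of consequences, and a preference between acts, which are mappings from S to X. Dubois, Fargier and Prade (1997) study a purely ordinal way of forming this preference when S is finite. Their lifting axiom prefers f to g when the event "f does at least as well as g" is at least as likely as the event "g does at least as well as f". Their main theorem, the last one of their Section 6.3, says that under Savage-like postulates, unanimity and rational monotony, "likely" can be read as "necessary" in the sense of possibility theory.

The original argument has three stages. It establishes a list of properties of the ordering of events, numbered 6.1 to 6.17. It then derives the six rules of system P (Kraus et al., 1990), using several different triples of acts. Lastly, it appeals to the possibilistic representation of rational inference (Benferhat et al., 1992).

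The proof below replaces all three stages. It picks a minimal event K that is more likely than its complement, and shows that K settles every comparison of disjoint events whose union meets K. It then removes K and starts again. The successive sets K are the levels of the possibility distribution. The theorem is obtained in full, null states included, from fewer axioms.

## 2 THE AXIOMS ON ACTS

Throughout, S is finite, X is arbitrary, and ≽ is a relation on X^S with strict part ≻ and symmetric part ∼. Consequences are compared as constant acts. The complement of an event A is Aᶜ.

**Definitions.**

- [f ≽ g] = {s : f(s) ≽ g(s)} and [f ≻ g] = {s : f(s) ≻ g(s)}.
- fAh is the act equal to f on A and to h elsewhere.
- f ≽_A g iff fAh ≽ gAh for all h.
- A is *null* iff f ≽_A g for all f, g. A state s is null iff {s} is null.
- For events, A ≽ B iff xAy ≽ xBy for all consequences x ≻ y.

The following axioms will be used.

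- **P1′.** ≽ is complete on acts and ≻ is transitive.
- **P3.** If A is not null, then for all consequences a, b: a ≽_A b ⇔ a ≽ b.
- **P5′.** There are consequences x ≻ y ≻ z.
- **L** (lifting). f ≽ g ⇔ [f ≽ g] ≽ [g ≽ f].
- **RM** (rational monotony). For all events E, C, D: if E∩D ≻ E∖D and E∩C ≽ E∖C, then E∩C∩D ≻ (E∩C)∖D.

The original theorem also assumes three axioms that will not be needed.

- **P2.** The comparison of fAh with gAh does not depend on h.
- **P4.** The comparison of xAy with xBy does not depend on the pair x ≻ y.
- **U** (unanimity; Lehmann, 1996). If f ≽_A g, and f and g are indifferent given Aᶜ, then f ≽ g.

A *possibility distribution* is a mapping π: S → [0,1] with maximum 1. It defines

Π(A) = max{π(s) : s ∈ A}, Π(∅) = 0, N(A) = 1 − Π(Aᶜ).

It also defines a complete preorder ≥_π on states and a necessity ordering ≥_N on events, by comparing values of π and of N respectively. As in the original paper, states may have possibility 0. Only the ordering of the values of π, and which of them vanish, will matter.

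## 3 LINK WITH SOCIAL CHOICE AND EARLIER PROOFS

If states are viewed as voters, the lifting axiom defines a voting rule. Examining a minimal decisive coalition is the classical method of Arrow (1963). When only strict preference is transitive, it leads to the oligarchy theorem of Gibbard (1969); see also Mas-Colell and Sonnenschein (1972). The usual presentation has separate lemmas for extending decisiveness and for contracting coalitions (Sen, 1986). Repeating the argument on the remaining voters is the familiar way to obtain lexicographic rules (see Fishburn, 1975). The resulting layers correspond to the ranks of Lehmann and Magidor (1992).

The closest earlier work is that of Fargier and Perny (1999), who carry these ideas over to acts. They state, with proofs omitted, that there is a hierarchy of "predominant" events, and that P2 and P4 follow from an ordinal independence axiom. For disjoint A and B, their top event K satisfies two implications: A ≻ B forces B to avoid K, and K ⊆ A forces A ≻ B. This leaves undecided the case where B avoids K and A contains only part of K.

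The journal treatments (Dubois et al., 2002, 2003) start from an ordinal invariance axiom. According to the published summaries, they again pass through nonmonotonic inference, and the 2003 paper reaches a single necessity measure by adding unanimity and anonymity postulates. Their proofs have not been compared line by line with the present one.

So the minimal event and the hierarchy are not new here, and the use of three acts is already in the 1997 paper. The simplification lies in two points. First, a single statement, Property 2, does the work of both extension and contraction. Second, one application of RM settles the undecided case, so that the hierarchy is itself the required representation.

## 4 FROM THE AXIOMS TO A NECESSITY ORDERING

Assume P1′, P3, P5′, L and RM, and fix consequences x ≻ y ≻ z.

### 4.1 WHAT LIFTING AND TRANSITIVITY IMPLY

**Property 1.** For all events, A ≽ B ⇔ xAy ≽ xBy. In particular, ≽ is complete on events. Moreover, for all acts,

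f ≻ g ⇔ [f ≻ g] ≻ [g ≻ f].  (1)

**Proof.** For any consequences a ≻ b, axiom L gives

aAb ≽ aBb ⇔ A∪Bᶜ ≽ B∪Aᶜ.

The right-hand side does not involve a or b, so both sides are equivalent to A ≽ B. This proves the first claim.

Now take A = [f ≻ g] and B = [g ≻ f]. Then A∪Bᶜ = [f ≽ g] and B∪Aᶜ = [g ≽ f], so L gives f ≽ g ⇔ A ≽ B. Symmetrically, g ≽ f ⇔ B ≽ A, and (1) follows. □

**Definition.** K *prevails in* E iff K ⊆ E and K ≻ E∖K.

**Property 2.** Suppose that K prevails in E, and that A ≻ B for disjoint subsets A, B of E. Then every M with

K∖B ⊆ M ⊆ K∪A

prevails in E.

**Proof.** Note that K∖M ⊆ B and M∖K ⊆ A. Define three acts as follows.

| States | f | g | h |
|---|---|---|---|
| K∩M | x | y or z | y or z |
| E∖(K∪M) | z | x or y | x or y |
| K∖M | y | z | x |
| M∖K | y | x | z |
| Eᶜ | y | y | y |

In the first two rows, choose the values so that g(s) ≻ h(s) on A, h(s) ≻ g(s) on B, and g(s) = h(s) elsewhere. The other rows already follow this pattern. Thus:

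- [f ≻ g] = K and [g ≻ f] = E∖K;
- [g ≻ h] = A and [h ≻ g] = B;
- [f ≻ h] = M and [h ≻ f] = E∖M.

By (1), f ≻ g and g ≻ h. Hence f ≻ h, and (1) gives M ≻ E∖M. □

### 4.2 GETTING THE POSSIBILITY DISTRIBUTION

**Property 3.** If E ≻ ∅, there is a non-empty K ⊆ E such that, for all disjoint A, B ⊆ E whose union meets K,

A ≻ B ⇔ B∩K = ∅.

**Proof.** E prevails in itself. Let K be minimal for inclusion among the events that prevail in E. It is not empty, since ∅ ≻ E would contradict E ≻ ∅.

(⇒) If A ≻ B, then K∖B prevails in E by Property 2. By minimality, B∩K = ∅.

(⇐) Suppose B∩K = ∅. Apply Property 2 to the comparison E ≻ ∅, with M = E∖B. This gives E∖B ≻ B. Put C = A∪B. Since C meets K, the implication just proved rules out E∖C ≻ C. So C ≽ E∖C, and RM with D = Bᶜ yields A ≻ B. □

**Property 4.** There is a possibility distribution π such that, for all disjoint events A and B,

A ≻ B ⇔ Π(A) > Π(B).

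**Proof.** Put E₁ = S. Applying (1) to the constant acts x and y gives E₁ ≻ ∅. As long as Eᵢ ≻ ∅, take Kᵢ ⊆ Eᵢ from Property 3 and put Eᵢ₊₁ = Eᵢ∖Kᵢ. Since S is finite, this stops at a possibly empty event Z for which Z ≻ ∅ fails. Set π = 1/i on Kᵢ and π = 0 on Z.

Suppose that A∪B meets some Kᵢ, and take the least such i. Then A∪B ⊆ Eᵢ, and the largest value of π on A∪B is 1/i. So Π(A) > Π(B) iff B∩Kᵢ = ∅. By Property 3, this holds iff A ≻ B.

Suppose instead that A∪B ⊆ Z. The event Z is null: otherwise P3 and completeness would give an act h with xZh ≻ yZh, whence Z ≻ ∅ by (1). The acts xAy and xBy agree outside Z, so they are indifferent. Thus A ∼ B, and Π(A) = Π(B) = 0. □

### 4.3 GETTING THE DECISION RULE

By (1), Property 4 and completeness,

f ≽ g ⇔ Π([f ≻ g]) ≥ Π([g ≻ f]).  (2)

In particular, a state s is null iff π(s) = 0. It remains to supply the preorder on consequences. The argument for two non-null states below is adapted from Property 6.14 of the original paper.

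**Theorem.** Let S be finite and let ≽ satisfy P1′, P3, P5′, L and RM. Then there are a complete preorder ≥_π on S, given by a possibility distribution π, and a preorder ≥_P on X such that, for all acts,

f ≽ g ⇔ [f ≥_P g] ≥_N [g ≥_P f],  (3)

where ≥_N is the necessity ordering induced by π, and [f ≥_P g] = {s : f(s) ≥_P g(s)}. If at least two states are non-null, ≥_P can be taken to be the preference on constant acts, which is then a complete preorder.

**Proof.** Take π from Property 4. At least one state is non-null, since π has maximum 1.

*Case 1: there are two distinct non-null states s and t.* Let ≥_P be ≽ restricted to X. Since N([f ≽ g]) = 1 − Π([g ≻ f]), formula (3) is just (2).

To check transitivity, suppose a ≽ b ≽ c and c ≻ a. Take acts f, g, h that agree outside {s,t}, with respective values (c,b), (a,c), (b,a) on (s,t). Then:

- s ∈ [f ≻ g] and [g ≻ f] = ∅, so f ≻ g by (2);
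- t ∈ [g ≻ h] and [h ≻ g] = ∅, so g ≻ h;
- [f ≻ h] = ∅, so h ≽ f.

This contradicts the transitivity of ≻.

*Case 2: s is the only non-null state.* Let a ≥_P b mean that a ≻ b or a = b. This is a preorder by P1′. Here N(A) is 1 if s ∈ A, and 0 otherwise. So the right-hand side of (3) fails iff g(s) ≥_P f(s) holds and f(s) ≥_P g(s) does not, that is, iff g(s) ≻ f(s). By (2), this is exactly when f ≽ g fails. □

**Corollary.** For finite S, the axioms P1′, P3, P5′, L and RM imply P2, P4 and U.

**Proof.** P4 was obtained in the proof of Property 1. By (2),

fAh ≽ gAh ⇔ Π(A∩[f ≻ g]) ≥ Π(A∩[g ≻ f]).

The right-hand side does not involve h, which gives P2. Under the premises of U, this inequality holds for both A and Aᶜ. Taking the maximum on each side gives f ≽ g. □

## 5 CONCLUSION

On a finite state space, the representation rests on two facts. Lifting and transitivity make a minimal prevailing event block every comparison that goes against one of its states. Rational monotony makes any non-empty part of that event win against any event that avoids it. P3 is needed only to show that the states left over at the end are null.

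The original theorem asks for a preorder on consequences, and its proof sketch relies on a property that assumes two non-null states. Case 2 above covers the remaining situation. There, the preorder cannot always be chosen complete.

**Example.** Let S = {s} and X = {0,1,2,3,4}, with a ≽ b iff a ≥ b − 1. Then a ≻ b iff a ≥ b + 2, so P1′ and P5′ hold. The only events are S and ∅, with S ≻ ∅, and P3 and L are immediate. The premises of RM force E = C = D = S, so RM holds too. If ≥_P were a complete preorder, (3) would make ≽ equal to ≥_P, hence transitive. But 0 ∼ 1 and 1 ∼ 2, while 2 ≻ 0.

Finally, since unanimity, P2 and P4 follow from the other axioms, dropping them cannot produce a more cautious decision rule. On a finite state space, escaping the possibilistic rule requires giving up one of P1′, P3, P5′, L and RM.
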